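# SLRQA-NF with Wavelets: Sharp Distortion and Sampling Bounds for Color Image Inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise-free sparse low-rank quaternion model SLRQA-NF penalizes the singular values of the transform coefficients in place of those of the image. This makes no difference for the cosine transform. We determine what it costs for a $J$-level wavelet pyramid on $n\times n$ images. The nuclear norm changes by a factor of at most $\sqrt{2J-1}$, which is asymptotically sharp, and the rank by a factor of at most $2J-1$, which is attained. The number of pixels needed for exact recovery, however, grows exponentially in $J$. For generic images with real factors of fixed rank, order $2^Jn\log n$ uniformly random pixels are necessary and sufficient for the true image to be a local minimizer under a nonconvex Schatten penalty. For Gaussian factors, the nuclear norm recovers the image globally within a factor $\log^2n$ of the lower bound. Penalizing the subbands separately removes the factor $2^J$ from local recovery.

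**Key words**: Color image inpainting, Quaternion matrix completion, Wavelet transform, Sample complexity.

## 1 Introduction

Low rank is a property of an image, while sparsity is a property of its coefficients. A model using both priors is easier to solve when they act on the same matrix, so it is tempting to move the rank penalty to the coefficients.

### 1.1 Two noise-free models

Let $Y\in\mathbb H^{n\times n}$ be observed on a pixel set $\Omega$. Let $\mathcal W$ be an orthogonal transform, $p$ the entrywise Huber penalty, and $\Phi(X)=\sum_i\psi(\sigma_i(X))$ a rank surrogate. For inpainting, Deng, Su and Huang [1, (3) and (4)] start from

$$\min_X\ \Phi(X)+\lambda p(\mathcal WX)\quad\text{s.t.}\quad\mathcal P_\Omega X=\mathcal P_\Omega Y,\tag{I}$$

and pass to the model SLRQA-NF,

$$\min_X\ \Phi(\mathcal WX)+\lambda p(\mathcal WX)\quad\text{s.t.}\quad\mathcal P_\Omega X=\mathcal P_\Omega Y.\tag{II}$$

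They treat the two as equivalent for both cosine and wavelet transforms. This is correct when $\mathcal W$ multiplies by a unitary matrix on each side, as does the quaternion cosine transform used in their experiments. A wavelet pyramid with several levels is not of this form. *How much does the pyramid change singular values, and how many more pixels does (II) then need?*

The wavelet transform is not specified in [1]. We take Mallat's orthogonal pyramid [3], with real filters acting on quaternion entries and the usual nested layout. We also consider the variant

$$\min_X\ \sum_s\Phi\big((\mathcal WX)_s\big)+\lambda p(\mathcal WX)\quad\text{s.t.}\quad\mathcal P_\Omega X=\mathcal P_\Omega Y,\tag{III}$$

where $s$ runs over the $3J+1$ subbands.

### 1.2 Related work

**Transforms.** Placing both penalties on the coefficients goes back to Liang et al. [2], whose transform is separable. The distinction between separable and pyramidal wavelet bases is classical [4], and their approximation properties are compared in [5]. We know of no earlier study of the singular values of the nested coefficient matrix.

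**Matrix completion.** An incoherent matrix of fixed rank can be completed from $n\,\mathrm{polylog}\,n$ entries, and a coupon collector argument shows that order $n\log n$ is necessary [6]. Quaternion guarantees appear in [11, 12]. Gross [7] treats arbitrary orthonormal bases under coherence hypotheses. Inserting our coherence bounds into his theorem would cost a factor $4^J$.

To reach $2^J$, we combine his golfing scheme with the row and column norms of Chen [8]. Sampling according to leverage comes from [9], and the passage from one matrix to almost all follows [10]. The new ingredients are the analysis of the column space of $\mathcal WY$, the obstruction it creates, and a variance bound for the pyramid that is independent of $J$.

### 1.3 Contribution

- The pyramid and its inverse enlarge the Schatten-$\gamma$ quasi-norm by at most $(2J-1)^{1/\gamma-1/2}$. The leading constant is sharp for every filter considered (Theorems 3.1 and 3.2).
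- For rank $r$, Model (II) fails below order $\min\{n^2,2^Jn(r+\log n)\}$ uniformly random pixels, for every unweighted surrogate in [1] and every fixed $\lambda$. At full depth it fails at every fixed missing rate (Theorem 4.1 and Corollary 4.1).
- The factor $2^J$ is also sufficient (Theorems 4.2 and 4.3). For local recovery, it drops to $J$ if the top and left margins are sampled more densely, and it is absent from (I) and (III).

### 1.4 Organization

Section 2 fixes notation and assumptions. Section 3 studies singular values, Section 4 studies recovery, and Section 5 concludes.

## 2 Preliminaries

Quaternion matrices carry the inner product $\operatorname{Re}\operatorname{tr}(M^*N)$. The singular value decomposition holds as in the complex case [13], and so do the Eckart–Young theorem and the duality of $\|\cdot\|_*$ with the operator norm $\|\cdot\|$. We write $\|X\|_\gamma^\gamma=\sum_i\sigma_i(X)^\gamma$, and $\operatorname{sgn}X=UV^*$ for a compact decomposition $X=U\Sigma V^*$. The entrywise $\ell_1$ norm is $\|\cdot\|_{\ell_1}$. The Huber penalty is continuously differentiable and $n$-Lipschitz in the Frobenius norm.

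Let $n$ be a power of two, $1\le J\le\log_2n$, and $n_j=n/2^j$. Row and column indices start at $0$. Fix real filters $h,h'$ of even length $L$, and define $H_j,G_j\in\mathbb R^{n_j\times n_{j-1}}$ by

$$(H_jv)_x=\sum_{t=0}^{L-1}h_tv_{2x+t},\qquad (G_jv)_x=\sum_{t=0}^{L-1}h'_tv_{2x+t},$$

with periodic indices. Let $U_j=\binom{H_j}{G_j}$. Step $j$ of $\mathcal W$ replaces the leading $n_{j-1}\times n_{j-1}$ corner $M$ by $U_jMU_j^T$.

**Assumption 2.1.**

- **A1.** Each $U_j$ is orthogonal. For a constant $\kappa$, every column of $H_{i+l}\cdots H_{i+1}$ and of $G_{i+l}H_{i+l-1}\cdots H_{i+1}$ has $\ell_1$ norm at most $\kappa2^{-l/2}$.
- **A2.** $\psi(0)=0$, and $t\mapsto\psi(\sqrt t)$ is continuous and concave on $[0,\infty)$. The function $\psi$ is real analytic on $(0,\infty)$, and $\psi'(x)/x\to0$ as $x\to\infty$. For some $\nu\in(0,2]$, the ratio $\psi'(x)/x^{\nu-1}$ has a finite positive limit as $x\to0$.

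Assumption 2.1 is in force throughout. A1 holds for every orthonormal wavelet with a bounded, compactly supported scaling function, including the Haar and Daubechies wavelets. Indeed, before periodization, each column consists of at most $L$ inner products between normalized functions $l$ scales apart. A2 holds for

$$\psi(x)=\phi\big(\sqrt{x^2+\varepsilon^2}\big)-\phi(\varepsilon),\qquad\varepsilon\ge0,$$

when $\phi$ is the log-determinant, Schatten-$\gamma$ ($0<\gamma\le1$), logarithm, Laplace or ETP surrogate of [1]. Constants $c,C>0$ depend only on $L$ and $\kappa$.

Let $P_j\in\mathbb R^{n\times n}$ contain $H_j\cdots H_1$ in rows $[0,n_j)$. Let $Q_j$ contain $G_jH_{j-1}\cdots H_1$ in rows $[n_j,2n_j)$. All their other rows are zero. Then

$$\mathcal WX=P_JXP_J^T+\sum_{j=1}^J\big(P_jXQ_j^T+Q_jXP_j^T+Q_jXQ_j^T\big).\tag{1}$$

We abbreviate this as $\sum_{(R,R')}RXR'^T$, with one term per subband. The inverse is $\mathcal W^{-1}Z=\sum R^TZR'$. The matrix $O=P_J+\sum_jQ_j$ is orthogonal. The nonzero rows of each $P_j$ and each $Q_j$ are orthonormal, and

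$$\text{row }x\text{ of }P_j\text{ or }Q_j\text{ is supported in }2^jx+[0,2^jL)\pmod n.\tag{2}$$

Our low-rank images are

$$Y=A\Gamma B^T,\qquad A,B\in\mathbb R^{n\times r},\qquad\Gamma\in\mathbb H^{r\times r}\text{ fixed and invertible}.$$

If $\Gamma$ is pure, then $Y$ is a color image. For example, a pure diagonal $\Gamma$ gives $r$ separable patterns, each with its own color. "Almost every" refers to Lebesgue measure on $(A,B)$, so it also covers any distribution with a density that favors compressible factors. Pixel $(a,b)$ is observed independently with probability $\rho_{ab}$.

**Theorem 2.1** (Concentration inequalities [14, 15]).

(a) Suppose independent positive semidefinite $d\times d$ matrices have norm at most $\beta$, and their means sum to $I$. Their sum is $\succeq I/2$ except with probability $de^{-1/(8\beta)}$.

(b) Suppose independent centered real matrices $N_i$ have at most $n$ rows and columns. If $\|N_i\|$, $\|\sum\mathbb EN_iN_i^T\|$ and $\|\sum\mathbb EN_i^TN_i\|$ are at most $\beta$, then $\Pr(\|\sum N_i\|>\eta)\le2ne^{-\eta^2/(3\beta)}$ for $0<\eta\le1$.

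(c) Let $A\in\mathbb R^{n\times r}$ have independent standard Gaussian or random sign entries. For fixed $M$ and $t\ge r$, except with probability $e^{-6t}$,

$$\|A^TMA-(\operatorname{tr}M)I\|\le C\big(\|M\|_F\sqrt t+\|M\|t\big).$$

Part (c) is the Hanson–Wright inequality applied to $u^TA^TMAv$, with $u,v$ in a $1/4$-net of the sphere. It remains valid if $A$ is replaced by $O^TA$.

## 3 Distortion of singular values

**Theorem 3.1** (Distortion bound). Let $\tau=2J-1$. For every $X\in\mathbb H^{n\times n}$ and $Z=\mathcal W^{\pm1}X$,

$$\operatorname{rank}Z\le\tau\operatorname{rank}X,\qquad\Phi(Z)\le\tau\,\Phi(X/\sqrt\tau).$$

In particular, $\|Z\|_\gamma\le\tau^{1/\gamma-1/2}\|X\|_\gamma$ for $0<\gamma<2$.

*Proof.* In (1), level $J$ equals $(P_J+Q_J)X(P_J+Q_J)^T$. Each level $j<J$ equals $(P_j+Q_j)XQ_j^T+Q_jXP_j^T$. Thus $\mathcal W$ and its inverse are sums of $\tau$ two-sided multiplications, which gives the rank bound.

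A best rank-$k$ approximation of $X$ is therefore mapped to a matrix of rank at most $\tau k$, with the same Frobenius error. Since $\|Z\|_F=\|X\|_F$,

$$\sum_{i\le\tau k}\sigma_i(Z)^2\ge\sum_{i\le k}\sigma_i(X)^2 .$$

Let $v$ list each number $\sigma_i(X)^2/\tau$ exactly $\tau$ times, and pad $\sigma(Z)^2$ with zeros. The partial sums of $\sigma(Z)^2$ dominate those of $v$ at multiples of $\tau$. They also dominate in between, where the former are concave and the latter linear. Hence $\sigma(Z)^2$ majorizes $v$. Karamata's inequality for $\psi(\sqrt t)$ finishes the proof. ∎

**Theorem 3.2** (Sharpness). Let $n_J\ge8L$. For each of $\mathcal W$ and $\mathcal W^{-1}$ there is a pure quaternion matrix $X$ of rank one whose transform $Z$ has rank $2J-1$ and satisfies, for fixed $0<\gamma<2$,

$$\|Z\|_\gamma=(1+o(1))\,(2J)^{1/\gamma-1/2}\|X\|_\gamma\qquad(J\to\infty).$$

*Proof.* We construct real matrices, which can then be multiplied by $\mathbf i$. Put

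$$\alpha_j=(J-j)^{1/4},\qquad d_j=(\alpha_{j-1}^2-\alpha_j^2)^{1/2},\qquad x_j=3n_j/2.$$

For $\mathcal W$, take $X=uu^T$ with $u=\sum_jd_jQ_j^Te_{x_j}$. Then $\|X\|_\gamma=\sqrt J$ and $Q_ju=d_je_{x_j}$. The vector $P_ju$ has norm $\alpha_j$ and support in

$$n_j/2+[0,2^{J-j}L)\subset[n_j/2,\,3n_j/4).$$

So all the vectors $P_ju,Q_ju$ have disjoint supports. By (1), $Z$ has the nonzero singular values of

$$\bigoplus_{j=1}^J\begin{pmatrix}0&\alpha_jd_j\\ \alpha_jd_j&d_j^2\end{pmatrix}.\tag{3}$$

This matrix has rank $2J-1$. Each block has squared Frobenius norm $\alpha_{j-1}^4-\alpha_j^4=1$. As $J-j\to\infty$, we have $d_j\to0$, so both singular values of the block tend to $2^{-1/2}$. Hence $\|Z\|_\gamma^\gamma=(2+o(1))J2^{-\gamma/2}$, as required.

For $\mathcal W^{-1}$, take $X=vv^T$ with $v=\sum_jd_je_{x_j+L}$, and put $I_j=[2^jL,2^{j+1}L)$. By (2), $Q_j^Tv$ has norm $d_j$ and support in $n/2+I_j\subset[n/2,3n/4)$. The vector $P_j^Tv$ has norm $\alpha_j$ and support in the union of the intervals

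$$\tfrac32n_l+I_j\subset\big[\tfrac32n_l,\tfrac74n_l\big),\qquad1\le l\le J-j.$$

All these intervals are disjoint, so we obtain (3) again. ∎

Lemma 3.1 describes the column space for a typical image. It is the source of the obstruction in Theorem 4.1.

**Lemma 3.1.** Let $2\le k\le J$ and $n_k\ge4(r+L)$. For almost every $(A,B)$:

(a) The columns of $P_jA$ and $Q_jA$ for $j<k$, together with those of $(P_k+Q_k)A$, are independent and lie in the column space of $Z=\mathcal WY$.

(b) The matrix $(P_{k-1}A)^TU_1A$ is invertible.

*Proof.* Let $N(B)$ be $[Q_1B,\dots,Q_kB,P_1B,\dots,P_{k-1}B]$ with rows $[0,n_k)$ deleted. We first show that it has full column rank almost everywhere.

With respect to the row groups $[n_j,2n_j)$, this matrix is block triangular. Its diagonal blocks are $G_1B$ and, for $2\le j\le k$, the matrices $[G_jB',SB']$. Here $B'=H_{j-1}\cdots H_1B$, and $S$ extracts the last $n_j$ rows. The map $B\mapsto B'$ is onto, so it suffices to find one $B'$ for which the block has rank $2r$.

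Take as the columns of $B'$ the rows of $G_j$ indexed by $I=[n_j/2,n_j/2+r)$. Then $G_jB'=[e_x]_{x\in I}$. The columns of $SB'$ are orthonormal and supported in $[0,2r+L)$, which is disjoint from $I$. This proves the claim.

If $w\in\mathbb H^n$ vanishes on $[0,n_k)$, then (1) gives

$$Zw=\sum_{j\le k}(P_j+Q_j)A\,\Gamma(Q_jB)^Tw+\sum_{j<k}Q_jA\,\Gamma(P_jB)^Tw.$$

Since $N(B)$ has full column rank, the vectors $\Gamma(Q_jB)^Tw$ and $\Gamma(P_jB)^Tw$ can be prescribed freely. This proves the inclusion in (a). Independence follows from the full column rank of $N(A)$.

For (b), put $j=k-1$, $A'=H_1A$ and $K=H_j\cdots H_2$. The matrix in question is $(KA')^TS'A'$, where $S'$ extracts the first $n_j$ rows. For $j=1$ it is $A'^TA'$. For $j\ge2$, the rows of $K$ indexed by $I=[n_j/2,n_j/2+r)$ are supported in $[n_1/2,n_1)$, so they vanish on $[0,n_j)$. Choosing the columns of $A'$ to be $K^Te_x+e_x$, $x\in I$, makes the product the identity. Its determinant is therefore a nonzero polynomial. ∎

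Taking $k=J$ and using Theorem 3.1 gives the exact rank.

**Corollary 3.1.** If $J\ge2$ and $n_J\ge4(r+L)$, then $\operatorname{rank}\mathcal WY=(2J-1)r$ for almost every $(A,B)$.

## 4 Recovery analysis

Throughout this section, $Z=\mathcal WY$.

### 4.1 Failure below the threshold

The column space of $Z$ contains coarse-level vectors with short support. Adding one of them to a finest-level column does not raise the rank, and it changes the image only on a small rectangle. Lemma 4.1 shows that the objective is almost never stationary in such a direction.

**Lemma 4.1** (Non-stationarity). Let $n_1>r+1$. Fix $\lambda\ge0$, a matrix $A$ of rank $r$, an index $y\in[n_1,n)$, and $\xi\in\mathbb R^n$ with $\xi^TU_1A\ne0$. For almost every $B$, if $\xi$ lies in the column space of $Z$, then

$$q\mapsto\Phi(Z+\xi qe_y^T)+\lambda p(Z+\xi qe_y^T),\qquad q\in\mathbb H,$$

is differentiable at $0$ with nonzero gradient.

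*Proof.* Write $U_1B=\binom{sB_1}{B_2}$ with $s>0$ and $\|B_1\|_F=1$, and fix $B_1$. By (1),

$$Z=[\,sZ_0,\ FB_2^T\,],\qquad F=U_1A\Gamma,$$

where $Z_0$ does not depend on $(B_2,s)$. On the connected open set $\mathcal O=\{\operatorname{rank}B_2=r,\ s>0\}$, the column space $\mathcal S$ of $Z$ is constant. We may assume $\xi\in\mathcal S$.

The matrix $M=ZZ^*=s^2Z_0Z_0^*+FB_2^TB_2F^*$ is positive definite on $\mathcal S$. The perturbed columns stay in $\mathcal S$, so the spectral term is differentiable at $q=0$, with gradient

$$g(B_2,s)=\xi^Tf(M)z,\qquad z=Ze_y,\qquad f(t)=\psi'(\sqrt t)/\sqrt t.$$

Functions of $M$ are taken on $\mathcal S$. By A2, $g$ is real analytic on $\mathcal O$.

Suppose $g\equiv0$. Scaling $(B_2,s)$ to zero and using A2 gives $\xi^TM^{\nu/2-1}z=0$ on $\mathcal O$. Now fix $B_2$, let $s\to0$, and put $M_0=FB_2^TB_2F^*$. Exactly $r$ eigenvalues of $M$ stay away from zero, and the others are of exact order $s^2$. Since $M=M_0+O(s^2)$ and $z$ lies in the range of $M_0$, the projection of $z$ on the small eigenspaces is $O(s^2)$. These eigenspaces contribute $O(s^\nu)$, so in the limit

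$$\xi^TM_0^{\nu/2-1}z=0,$$

with the power taken on the range of $F$. Permuting the rows of $B_2$ preserves $M_0$ and lets $z$ run through a spanning set of that range. Hence $\xi^TF=0$, a contradiction. The zero set of $g$ is therefore null.

The vector $z$ depends on a single row $b$ of $B_2$, and so does the gradient $g_0(b)$ of the Huber term. Let $B_2'$ consist of the other rows. For almost every $b$, the function $g$ is not identically zero on the connected set $\{\operatorname{rank}B_2'=r,\ s>0\}$.

When $(B_2',s)$ is scaled to infinity, $z$ stays fixed and all eigenvalues of $M$ on $\mathcal S$ diverge. Thus $g\to0$ by A2. So $g$ is a nonconstant analytic function of $(B_2',s)$, and it equals $-\lambda g_0(b)$ only on a null set. Fubini's theorem completes the proof. ∎

**Theorem 4.1** (Failure of recovery). Let $J\ge2$, $n\ge16(r+L)$ and $m=\max\{2n_J,16(r+L)\}$. Fix $\psi$, $p$ and $\lambda\ge0$. For almost every $(A,B)$:

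(a) Suppose some rectangle $[0,2m+L)\times[2t,2t+L)$, with $t$ an integer and $0\le2t\le n-L$, contains fewer than $r$ observed pixels. Then there is a feasible line through $Y$ along which $\operatorname{rank}\mathcal WX\le\operatorname{rank}Z$, and along which the objective of (II) has nonzero derivative at $Y$. In particular, $Y$ is not a local minimizer.

(b) Such a rectangle exists with probability at least $1-e^{-c\sqrt n}$ whenever

$$\rho_{ab}\le c\min\Big\{1,\ \frac{2^J(r+\log n)}{n}\Big\}\qquad\text{for all }a<2m+L\text{ and all }b.$$

*Proof.* Let $k\le J$ be maximal with $n_k\ge4(r+L)$. Then $k\ge2$ and $n_{k-1}\le m$. For $\zeta\in\mathbb R^r$, put $\xi=P_{k-1}A\zeta$ and $y=n_1+t$. The matrix $\xi e_y^T$ vanishes on the leading $n_1\times n_1$ corner, so

$$\mathcal W^{-1}(\xi e_y^T)=(U_1^T\xi)(U_1^Te_y)^T.$$

This image is supported in the rectangle. Its vanishing on $\Omega$ imposes fewer than $r$ linear conditions on $\zeta$. Choose a nonzero solution, measurably in $A$.

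By Lemma 3.1, $\xi$ lies in the column space of $Z$, and $\xi^TU_1A\ne0$. Lemma 4.1 gives the required line. There are finitely many pairs $(\Omega,t)$, so one null set serves for all of them. This proves (a).

For (b), there are $\lfloor n/L\rfloor$ disjoint rectangles, each with at most $3mL$ pixels. For small $c$, their pixels have $\rho_{ab}\le1/2$, and the expected number of observations in each rectangle is at most $\frac14\max\{r,\log n\}$.

If $r\ge\log n$, Markov's inequality shows that a given rectangle has fewer than $r$ observations with probability at least $3/4$. Otherwise, since $1-x\ge e^{-2x}$ on $[0,1/2]$, it has none with probability at least $n^{-1/2}$. Independence gives the claim. ∎

**Corollary 4.1.** Let $r$ be fixed and $n_J=o(\log n)$, as for the full pyramid. At every fixed sampling rate $\rho<1$, and for almost every $(A,B)$, the probability that $Y$ is a local minimizer of (II) tends to zero as $n\to\infty$.

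*Proof.* Each of the disjoint rectangles is unobserved with probability at least $(1-\rho)^{3mL}=n^{-o(1)}$. ∎

For example, take the full Haar pyramid, $r=1$ and any $n\ge128$. A single missing $98\times2$ block at the top edge defeats (II), even if every other pixel is known.

### 4.2 Local recovery above the threshold

Let $\Pi_1$ be the real orthogonal projector onto the span of the columns of all $P_jA,Q_jA$, $j\le J$. Define $\Pi_2$ from $B$ in the same way, and put

$$\mathcal P_TM=\Pi_1M+M\Pi_2-\Pi_1M\Pi_2.$$

Its range $T$ contains the tangent space at $Z$ to the manifold of matrices of the same rank. We also put

$$E_{ab}=\mathcal W(e_ae_b^T),\qquad\mathcal R=\mathcal W\mathcal P_\Omega\mathcal W^{-1}.$$

The $E_{ab}$ form an orthonormal basis, and the feasible coefficient matrices are $Z+\Delta$ with $\mathcal R\Delta=0$. Both $\mathcal P_T$ and $\mathcal R$ act separately on the four real components of a quaternion matrix. By A1 and the definition of $T$,

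$$\|(Re_a)(R'e_b)^T\|_{\ell_1}\le\kappa^22^{-j}\ \text{ at level }j,\qquad\|\mathcal P_T(e_xe_y^T)\|_F^2\le\|\Pi_1e_x\|^2+\|\Pi_2e_y\|^2.\tag{4}$$

Call $A$ a *sign factor* if $OA$ has independent random sign entries. The entries of $P_jA$ are synthesized from coarser coefficients, so A1 bounds all entries of $P_jA$ and $Q_jA$ by $C$ for a sign factor.

Lemma 4.2 is used in both recovery theorems.

**Lemma 4.2** (Leverage profile). Let $n_J\ge C(r+\log n)$. Let $A$ be a sign factor, with $\mu=r$, or standard Gaussian, with $\mu=r+\log n$. With probability at least $1-n^{-2}$, the $2Jr$ columns of the matrices $P_jA,Q_jA$ are independent, and

$$\|\Pi_1e_x\|^2\le\frac{C\mu}{x+n_J}\qquad\text{for all }x.$$

*Proof.* Take distinct $R\in\{P_i,Q_i\}$ and $R'\in\{P_j,Q_j\}$ with $i\le j$. If $i=j$, then $R^TR'=0$. If $i<j$, then $\operatorname{tr}(R^TR')$ is a sum of inner products of corresponding rows, over $n_j$ consecutive indices $x$.

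By (2), a term can be nonzero only if $(2^j-2^i)x$ is within $2^jL$ of a multiple of $n$. These numbers are spaced at least $2^{j-1}$ apart in an interval of length less than $n$. Thus there are $O(L)$ nonzero terms, and $|\operatorname{tr}(R^TR')|\le C$.

Also $\operatorname{tr}(R^TR)=n_i$, $\|R^TR'\|\le1$ and $\|R^TR'\|_F^2\le n_j$. Let $\mathsf A$ have blocks $n_j^{-1/2}P_jA$ and $n_j^{-1/2}Q_jA$. Apply Theorem 2.1(c) with $t=r+\log n$ to each block of $\mathsf A^T\mathsf A$:

$$\|\mathsf A^T\mathsf A-I\|\le C\sum_{i\le j\le J}\sqrt{t/n_i}\le C\sqrt{t/n_J}\le\tfrac12.$$

Every row of $P_jA$ and $Q_jA$ has squared norm at most $C\mu$. For Gaussian $A$, this follows from Theorem 2.1(c) with rank-one $M$ and a union bound. Row $x$ vanishes unless $2n_j>x$. Therefore

$$\|\Pi_1e_x\|^2\le2\|\mathsf A^Te_x\|^2\le C\mu\sum_{j\le J,\ 2n_j>x}\frac1{n_j}\le\frac{C\mu}{x+n_J}.\qquad∎$$

**Theorem 4.2** (Local recovery). Let $\psi(x)=x^\gamma$ with $0<\gamma<1$. For almost every $(A,B)$, each of the following holds with probability at least $1-n^{-3}$, for all $\lambda\ge0$.

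(a) $Y$ is a strict local minimizer of (II) if

$$\rho_{ab}\ge Cr\,\omega_{ab}\log n,\qquad\omega_{ab}=\frac1{a+n_J}+\frac1{b+n_J}.$$

(b) $Y$ is a strict local minimizer of (III) if $\rho_{ab}\ge Cr\log n/n$.

(c) $Y$ is a strict local minimizer of (I) if $\rho_{ab}\ge Cr\log n/n$.

*Proof.* (a) Since $\rho_{00}\le1$, Lemma 4.2 applies. Fix sign factors $A,B$ that satisfy its conclusion.

If $R_{xa}\ne0$ at level $j$, then (2) gives $a\le2^j(x+L)$, and hence $a+n_J\le2^{j+1}(x+n_J)$. By (4),

$$\|\mathcal P_TE_{ab}\|_F\le C\sum_j2^{-j}\sqrt{2^jr\omega_{ab}}\le C\sqrt{r\omega_{ab}}.$$

Theorem 2.1(a) now gives, with probability at least $1-n^{-3}$,

$$\sum_{(a,b)\in\Omega}\rho_{ab}^{-1}\langle E_{ab},D\rangle^2\ge\tfrac12\|D\|_F^2\qquad\text{for all real }D\in T.\tag{5}$$

In particular, $\mathcal R$ is injective on $T$.

The real matrices in $T$ form the range of a linear map $\Xi_{A,B}$ whose entries are polynomial in $(A,B)$. At the chosen factors, $\Xi_{A,B}$ has its largest possible rank, and $\mathcal R\Xi_{A,B}$ has that same rank. A nonzero minor shows that both statements hold for almost every $(A,B)$. There are finitely many masks, so injectivity holds with the stated probability for almost every image.

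Injectivity gives $\theta>0$ such that $\|\mathcal P_{T^\perp}\Delta\|_F\ge2\theta\|\Delta\|_F$ whenever $\mathcal R\Delta=0$. For small such $\Delta$, the distance from $Z+\Delta$ to the matrices of rank at most $\operatorname{rank}Z$ is thus at least $\theta\|\Delta\|_F$. The new singular values add at least $(\theta\|\Delta\|_F)^\gamma$ to $\Phi$. The terms from the old singular values and the Huber term change by $O(\|\Delta\|_F)$. Since $\gamma<1$, the objective strictly increases.

(b) Apply Theorem 2.1(c) with $M=R^TR$ and $t=cn_j$, for $R\in\{P_j,Q_j\}$ at every level with $cn_j\ge r$. The failure probabilities sum to less than one. Hence some sign factor satisfies $(RA)^TRA\succeq n_jI/2$ at all these levels. Take $B=A$.

Now let $T$ be the direct sum of the tangent spaces of the subbands at these levels and of the whole subband spaces at the other levels. A matrix unit at level $j$ has squared projection on $T$ at most $Cr/n_j$. By (4),

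$$\|\mathcal P_TE_{ab}\|_F^2\le C\sum_j4^{-j}r/n_j\le Cr/n.$$

The proof of (a) applies from (5) onward, using the product of the fixed-rank manifolds of the subbands.

(c) Use the same argument with $E_{ab}=e_ae_b^T$ and the tangent space at $Y$. As the initial factors, take $r$ indicator vectors of disjoint sets of size $\lfloor n/r\rfloor$. ∎

With uniform sampling, (a) asks for $O(2^Jrn\log n)$ pixels. For fixed $r$, this matches Theorem 4.1 up to a constant. Since $\sum_{a,b}\omega_{ab}=O(Jn)$, sampling in proportion to $\omega_{ab}$ reduces the expected number to $O(Jrn\log n)$.

### 4.3 Global recovery with the nuclear norm

Return to the space $T$ defined by $\Pi_1,\Pi_2$, and let $\ell=\max_{i,x}\|\Pi_ie_x\|^2$. Following [8], let $\|D\|_\diamond$ be the least $u$ such that all entries of $D$ have modulus at most $u\ell$, and all rows and columns have norm at most $u\sqrt\ell$.

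Lemma 4.3 supplies one step in the construction of a dual certificate.

**Lemma 4.3.** Fix a real matrix $D$, and sample uniformly at rate $q\ge C\ell\log n$. With probability at least $1-n^{-4}$, the matrix $N=q^{-1}\mathcal RD-D$ satisfies

$$\|N\|\le\tfrac1{32}\|D\|_\diamond,\qquad\|\mathcal P_TN\|_\diamond\le\tfrac12\|D\|_\diamond.$$

*Proof.* Normalize $\|D\|_\diamond=1$, and put $F=\mathcal W^{-1}D=\sum R^TDR'$. By (4), $\|E_{ab}\|_{\ell_1}\le C$, so $|F_{ab}|\le C\ell$. At level $j$,

$$\|e_a^TR^TDR'\|\le\|Re_a\|_{\ell_1}\sqrt\ell\le\kappa2^{-j/2}\sqrt\ell.$$

Thus every row of $F$ has norm at most $C\sqrt\ell$, and likewise every column.

For a unit vector $v$, define $w_a=\sum_{(R,R')}\kappa2^{-j/2}|(R^Tv)_a|$, where $j$ is the level of the pair. Then $\|v^TE_{ab}\|_{\ell_1}\le w_a$ and $\|w\|\le C$. Consequently,

$$\sum_{a,b}F_{ab}^2\,\|v^TE_{ab}\|_{\ell_1}^2\le C\ell.\tag{6}$$

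The same bound holds with $E_{ab}v$ in place of $v^TE_{ab}$.

Write $N=\sum_{a,b}(\chi_{ab}/q-1)F_{ab}E_{ab}$, where $\chi_{ab}$ indicates observation. By (6), Theorem 2.1(b) applies with $\beta=C\ell/q$. Since

$$\|e_x^TE_{ab}\Pi_2\|\le\sqrt\ell\,\|e_x^TE_{ab}\|_{\ell_1},$$

it also applies to $\ell^{-1/2}e_x^TN\Pi_2$, and symmetrically to $\ell^{-1/2}\Pi_1Ne_y$. With $\eta=1/32$, a union bound gives

$$\|N\|\le\eta,\qquad\|e_x^TN\Pi_2\|\le\eta\sqrt\ell,\qquad\|\Pi_1Ne_y\|\le\eta\sqrt\ell\qquad\text{for all }x,y.$$

Each entry of $\mathcal P_TN$ is therefore at most $3\eta\ell$ in modulus. From $\mathcal P_TN=\Pi_1N(I-\Pi_2)+N\Pi_2$, each row has norm at most $2\eta\sqrt\ell$. Columns are treated in the same way. ∎

**Theorem 4.3** (Global recovery). Let $\Phi=\|\cdot\|_*$, and let $A,B$ be independent standard Gaussian matrices. Suppose pixels are sampled uniformly at rate

$$\rho\ge C\,\frac{2^J(r+\log n)\log^2n}{n}.$$

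With probability at least $1-1/n$, the image $Y$ is the unique minimizer of (II) for all $0\le\lambda\le\sqrt\rho/(4n)$.

*Proof.* By Lemma 4.2, we may condition on factors with $\ell\le C(r+\log n)/n_J$. By (4), $\|\mathcal P_TE_{ab}\|_F^2\le C\ell$, so (5) holds except with probability $n^{-3}$. If $\mathcal R\Delta=0$, then (5) gives $\sqrt{\rho/2}\,\|\mathcal P_T\Delta\|_F\le\|\mathcal P_{T^\perp}\Delta\|_F$. Hence

$$\|\mathcal P_{T^\perp}\Delta\|_F\ge\sqrt{\rho/3}\,\|\Delta\|_F.\tag{7}$$

Let $S=\operatorname{sgn}Z$. Since $S=\Pi_1S\Pi_2$ and $\|S\|\le1$, each of its four real components lies in $T$ and has $\diamond$-norm at most one.

Write $\Omega$ as a union of $k_*=2\log_2n+5$ independent masks of rate $q\ge\rho/k_*$, with operators $\mathcal R_k$. Starting from a component $D_0$ of $S$ and from $\Lambda_0=0$, set

$$\Lambda_k=\Lambda_{k-1}+q^{-1}\mathcal R_kD_{k-1},\qquad D_k=D_0-\mathcal P_T\Lambda_k.$$

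Put $N_k=q^{-1}\mathcal R_kD_{k-1}-D_{k-1}$. Then $D_k=-\mathcal P_TN_k$ and $\mathcal P_{T^\perp}\Lambda_{k_*}=\sum_k\mathcal P_{T^\perp}N_k$. Applying Lemma 4.3 conditionally at each step yields

$$\|\mathcal P_{T^\perp}\Lambda_{k_*}\|\le\tfrac1{16},\qquad\|D_{k_*}\|_F\le\sqrt n\,2^{-k_*}.$$

By (5), there is $D'\in T$ with $\mathcal P_T\mathcal RD'=D_{k_*}$ and $\|D'\|_F\le2\|D_{k_*}\|_F/\rho\le1/16$. Add $\mathcal RD'$ to $\Lambda_{k_*}$, and assemble the four components. We obtain a quaternion matrix $\Lambda$ with

$$\mathcal R\Lambda=\Lambda,\qquad\mathcal P_T\Lambda=S,\qquad\|\mathcal P_{T^\perp}\Lambda\|\le\tfrac12.$$

The total failure probability is at most $2n^{-2}+n^{-3}+4k_*n^{-4}\le1/n$.

Let $\mathcal R\Delta=0$, so that $\langle\Lambda,\Delta\rangle=0$. The matrix $S+\operatorname{sgn}(\mathcal P_{T^\perp}\Delta)$ has operator norm at most one. Pairing it with $Z+\Delta$ and using (7) gives

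$$\|Z+\Delta\|_*-\|Z\|_*\ge\langle S-\Lambda,\Delta\rangle+\|\mathcal P_{T^\perp}\Delta\|_*\ge\tfrac12\|\mathcal P_{T^\perp}\Delta\|_*\ge\sqrt{\rho/12}\,\|\Delta\|_F.$$

The Huber term decreases by at most $\lambda n\|\Delta\|_F\le\sqrt{\rho/16}\,\|\Delta\|_F$. The objective therefore increases for every $\Delta\ne0$. ∎

**Remark 4.1.** Theorems 4.2 and 4.3 concern $\varepsilon=0$. The smoothed Schatten objectives converge uniformly as $\varepsilon\to0$, so under the same hypotheses they have local, respectively global, minimizers converging to $Y$. Theorem 4.1 holds for each fixed $\varepsilon\ge0$.

## 5 Conclusion

Moving the rank penalty through a $J$-level wavelet pyramid costs up to a factor $\sqrt{2J-1}$ in the nuclear norm and $2J-1$ in the rank. It costs a factor of order $2^J$ in the number of uniformly sampled pixels. The exponential cost arises because coarse and fine coefficients share rows in the nested layout, and for local recovery it disappears when the subbands are penalized separately.

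The lower bound concerns exact recovery and does not measure the size of the reconstruction error. For $\gamma<1$ we have proved only local minimality, and for the nuclear norm a factor $\log^2n$ remains between the two bounds.
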